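\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathbb H}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\UU}{\mathbb U}
\newcommand{\RR}{\mathbb R}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfs}{\mathsf s}
\newcommand{\qv}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{A dimension-free polynomial type large deviation inequality for penalized quasi likelihood estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kinoshita and Yoshida proved that a polynomial type large deviation inequality for a quasi likelihood random field of fixed dimension survives penalization. We show that the penalty can also produce this inequality when the unpenalized field violates it. The inequality is assumed only on the true submodel. The other parameters are controlled by a one-sided curvature bound and a pointwise bound of Hellinger type. They need not be identifiable, and their number may be exponential in a power of the sample size. The constants are free of the dimension, and the admissible logarithm of the dimension is optimal up to a constant factor. Moment convergence and bounds on the selection error follow for the global maximizer. The conditions are verified for volatility regression.\\[4pt]
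{\it Keywords}: Quasi likelihood analysis; Polynomial type large deviation inequality; High dimension; Variable selection.
\end{abstract}

\section{Introduction}
A penalty that is singular at the origin sets some coordinates of an estimate to zero, so that a single optimization both fits a model and chooses it. In the quasi likelihood analysis (QLA) of stochastic processes, one maximizes
\[
\HH_T^\dagger(\theta)=\HH_T(\theta)-p_T(\theta),
\]
where $\HH_T$ is a quasi log likelihood and $p_T$ is, for instance, the Bridge \citep{FF}, the SCAD \citep{FL} or the MCP \citep{Z}. With the true value $\theta^*$ and a rate matrix $a_T$, put
\[
\ZZ_T(u)=e^{\HH_T(\theta^*+a_Tu)-\HH_T(\theta^*)},\qquad
\ZZ_T^\dagger(u)=e^{\HH_T^\dagger(\theta^*+a_Tu)-\HH_T^\dagger(\theta^*)}.
\]
Moment bounds in QLA come from the polynomial type large deviation inequality (PLDI) of \citet{Y}: for some $\varepsilon\in(0,1)$,
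\begin{equation}\label{pldi}
P\Bigl[\sup_{|u|\ge r}\ZZ_T(u)\ge\exp(-r^{2-\varepsilon})\Bigr]\le\frac{C_L}{r^L}\qquad\text{for all $r>0$ and all $T$.}
\end{equation}

Theorem 1 of \citet{KY} is the following statement. Let the parameter space be fixed and bounded, let $a_T={\rm diag}(\alpha_T^j)$, and let $p_T(\theta)=\sum_j\xi_T^jp(\theta_j)$ with $\xi_T^j>0$. Suppose that $p\ge0$ vanishes at $0$, is bounded near $0$ and is differentiable elsewhere, and that $|\alpha_T^j\xi_T^j|$ is bounded by a constant whenever $\theta_j^*\ne0$. If $\ZZ_T$ satisfies \eqref{pldi}, then so does $\ZZ_T^\dagger$, with the same $L$ and a larger $\varepsilon$.

The hypothesis \eqref{pldi} requires the whole parameter to be estimable without a penalty. It typically fails when the number of candidates diverges or when some of them are collinear. The moment bounds of \citet{MS}, \citet{SY} and \citet{DI} also rest on fixed dimension and on nondegeneracy of the full model. \citet{YY} drop identifiability, and obtain limit distributions and selection consistency in fixed dimension. In high dimension, concave penalties are well understood for linear and generalized linear models \citep{HHM,FLv,ZZ}, and \citet{FN} prove consistency of the Dantzig selector for volatility regression. We are not aware of a PLDI in this regime.

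In this paper, \eqref{pldi} is assumed only on the true submodel. Theorem \ref{tmain} then gives a PLDI for $\ZZ_T^\dagger$ on the whole parameter space, with constants independent of its dimension $\sfp_T$. The theorem of Kinoshita and Yoshida is the case in which the submodel is the full model. For the Bridge penalty $T^{q'/2}\sum_j|\theta_j|^q$ with $q<q'\le1$, the dimension may be as large as
\[
\log\sfp_T\asymp T^{(q'-q)/(2-q)},
\]
and no larger order is possible in general. The price consists of three conditions, [B3]--[B5] below, which are imposed only when there are coordinates outside the submodel and which do not follow from \eqref{pldi}. Under their weakest form the exponent $r^{2-\varepsilon}$ is cut off at a diverging level. This is unavoidable and does not affect moments. The computation of the global maximizer is not addressed.

The proof rounds the parameter to a lattice at random and sums an exponential bound over the lattice. This device is taken from the risk bounds of \citet{BHLL} and \citet{CB}. Comparing a concave penalty with a capped $\ell_1$ norm follows \citet{ZZ}, and Hellinger conditions on likelihood ratios go back to \citet{IH}. The additional step here is to treat separately the roundings that fall in the submodel. This gives a pathwise comparison between the full field and the submodel field (Proposition \ref{pred}), which loses nothing in the rate.

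Section \ref{sset} fixes the notation, and Section \ref{spldi} proves the inequality. Sections \ref{ssel} and \ref{smom} treat the selection error and the convergence of moments. Section \ref{sapp} applies the results to volatility regression.

\section{Penalized quasi likelihood estimator}\label{sset}
Let $T$ range over an unbounded set $\mathbb T\subset\RR_{\ge0}$. Fix $\sfs\ge1$, and let $\Theta_T\subset\RR^{\sfp}$ be compact, where $\sfp=\sfp_T\ge\sfs$. We write
\[
\theta=(\vartheta,\nu)\in\RR^\sfs\times\RR^{\sfp-\sfs},\qquad\theta^*=(\vartheta^*,0).
\]
The statistician does not know this splitting. Some components of $\vartheta^*$ may vanish. We suppose that $(\vartheta,\nu)\in\Theta_T$ implies $(\vartheta,0)\in\Theta_T$. We also suppose that the \emph{submodel} $\{\vartheta;(\vartheta,0)\in\Theta_T\}$ does not depend on $T$ and has $\vartheta^*$ in its interior.

Let $\HH_T$ be a continuous random field on $\Theta_T$, and let $p_T$ be any real random function there. The estimator $\hat\theta_T=(\hat\vartheta_T,\hat\nu_T)$ is a measurable maximizer of $\HH_T^\dagger$ over $\Theta_T$, which is assumed to exist. Probabilities of nonmeasurable sets are outer probabilities.

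Let $a_T$ be a deterministic invertible diagonal matrix whose upper $\sfs\times\sfs$ block $a_T^\circ$ satisfies $\|a_T^\circ\|\to0$. Local parameters are split as $u=(v,z)$, and $\hat u_T=(\hat v_T,\hat z_T)=a_T^{-1}(\hat\theta_T-\theta^*)$. Set
\begin{gather*}
\UU_T=a_T^{-1}(\Theta_T-\theta^*),\qquad\UU_T^\circ=\{v;(v,0)\in\UU_T\},\qquad V_T(r)=\{u\in\UU_T;|u|\ge r\},\\
\ell_T=\log\ZZ_T,\qquad\ell_T^\dagger=\log\ZZ_T^\dagger,\qquad g_T(v)=p_T(\theta^*)-p_T(\theta^*+a_T(v,0)).
\end{gather*}
Fix numbers $R_T\ge1$ such that $|u|\le R_T$ on $\UU_T$. The Euclidean (or Frobenius) norm is $|\cdot|$. The $\ell_1$ and maximum norms are $|\cdot|_1$ and $|\cdot|_\infty$, and $|z|_0$ is the number of nonzero components of $z$. The supremum of the empty set is $-\infty$.

\section{Polynomial type large deviation inequality}\label{spldi}
Let $L>0$, $\varepsilon\in(0,1)$ and $\gamma=2-\varepsilon$. The first condition involves only the unpenalized submodel.
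\begin{description}
\item[{[B1]}] There is a constant $C_L$ such that, for all $r>0$ and $T\in\mathbb T$,
\[
P\Bigl[\sup_{v\in\UU_T^\circ,\,|v|\ge r}\ZZ_T(v,0)\ge\exp(-r^\gamma)\Bigr]\le\frac{C_L}{r^L}.
\]
\end{description}
The others involve events $\Omega_T$, constants $\bar\beta,\mu\ge0$, and deterministic numbers $\beta_T\in[0,\bar\beta]$, $M_T\ge1$, $\tau_T\ge1$, $\kappa_T>0$. They also involve deterministic concave nondecreasing functions $\phi_T$ on $[0,\infty)$ with $\phi_T(0)=0$. Define
\[
\Lambda_T=M_T\tau_T^2,\qquad\Phi_T(z)=\sum_j\phi_T(|z_j|),\qquad N_T=5\sqrt\sfs\,R_T.
\]
Let $\UU_T^+$ be the set of points within $|\cdot|_\infty$-distance $\tau_T$ of $\UU_T$. Let $\mathcal L_T$ be the set of $u\in\UU_T^+$ such that the components of $v$ are integer multiples of $\tau_T/\sqrt\sfs$ and those of $z$ are integer multiples of $\tau_T$.
\begin{description}
\item[{[B2]}] On $\Omega_T$, for every $u\in\UU_T$,
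\[
g_T(v)\le\beta_T|v|,\qquad p_T(\theta^*+a_Tu)\ge p_T(\theta^*+a_T(v,0))+\Phi_T(z).
\]
\item[{[B3]}] The random field $\ell_T$ extends to $\UU_T^+$ so that, on $\Omega_T$, the function $\ell_T(u)+M_T|u|^2/2$ is convex on each segment in $\UU_T^+$ parallel to a coordinate axis.
\item[{[B4]}] For every $u\in\mathcal L_T$,
\[
\kappa_T\log E\bigl[1_{\Omega_T}\ZZ_T(u)^{1/\kappa_T}\bigr]\le\Lambda_T+\tfrac14\Phi_T(z)-\beta_T|v|-\mu|u|^\gamma.
\]
\item[{[B5]}] (i) $\UU_T^\circ\supset\{|v|\le\tau_T\}$ and $\phi_T(\tau_T)\ge24\Lambda_T$.\\
(ii) $\Lambda_T\ge2\kappa_T\log(2\sfp_TN_T^\sfs)$.\\
(iii) $\mathsf e_T:=P(\Omega_T^c)+e^{-\Lambda_T/(2\kappa_T)}\le C_1R_T^{-L}$ for a constant $C_1$.
\end{description}
If $\sfp_T=\sfs$ for all $T$, we put $\Lambda_T=\infty$ and $\Phi_T=0$, and we omit [B3], [B4] and [B5](i),(ii).

\begin{remark}
Condition [B3] holds if $-\partial_{u_j}^2\ell_T\le M_T$ for each $j$. No bound on mixed derivatives and no concavity is needed. Condition [B2] allows data-dependent weights.
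\end{remark}

\begin{remark}
There is no supremum inside the expectation in [B4]. For a true likelihood ratio and $\kappa_T=2$, the left side is nonpositive. Hence for $\mu=0$ the condition has content only where $\Phi_T(z)<4\beta_T|v|$.

Exponential moments of the data are not required. Suppose that $\ell_T(u)=\sum_il_i$, with square integrable $l_i$ adapted to a filtration $(\mathcal G_i)$, and that $\max_il_i\le\kappa_T$ on $\Omega_T$. Then the left side of [B4] is at most any number that bounds $\sum_iE[l_i+l_i^2/\kappa_T\mid\mathcal G_{i-1}]$ on $\Omega_T$. To see this, apply $e^y\le1+y+y^2$ $(y\le1)$ to $y=(l_i\wedge\kappa_T)/\kappa_T$ and use the resulting supermartingale.
\end{remark}

\begin{lemma}\label{lround}
Suppose that $F(u)+M|u|^2/2$ is convex in each coordinate on a box $\prod_j[x_j,y_j]$. For $u$ in the box, let $\bar u$ have independent components $\bar u_j\in\{x_j,y_j\}$ with means $u_j$. Writing $\mathsf E$ for the expectation over $\bar u$, we have
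\[
F(u)\le\mathsf EF(\bar u)+\frac M2\sum_j(u_j-x_j)(y_j-u_j).
\]
\end{lemma}
\begin{proof}
Apply Jensen's inequality to $F(u)+M|u|^2/2$ in one coordinate at a time. The sum on the right equals $\mathsf E|\bar u|^2-|u|^2$.
\end{proof}

The next proposition reduces the full model to the submodel. The index $T$ is dropped in the proofs of this section.

\begin{proposition}\label{pred}
Assume [B2]--[B4] and [B5](i),(ii). There is an event $\mathcal S_T\subset\Omega_T$ with $P(\mathcal S_T^c)\le\mathsf e_T$ on which, for all $u\in\UU_T$,
\begin{align}
\ell_T^\dagger(u)&\le\max\{\ell_T^\dagger(v,0),-\Lambda_T\}-\tfrac12\Phi_T(z),\label{red1}\\
\ell_T^\dagger(u)&\le3\Lambda_T-\mu|u|^\gamma-\tfrac12\Phi_T(z).\label{red2}
\end{align}
\end{proposition}
\begin{proof}
Let $\mathcal S$ be the part of $\Omega_T$ on which
\begin{equation}\label{lat}
\ell(u)+\beta|v|+\mu|u|^\gamma\le\tfrac14\Phi(z)+(|z|_0+2)\Lambda\qquad\text{for all }u\in\mathcal L.
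\end{equation}
For a given $u\in\mathcal L$ with $|z|_0=k$, Markov's inequality and [B4] show that \eqref{lat} fails on $\Omega_T$ with probability at most $e^{-(k+1)\Lambda/\kappa}$. Since $1\le\tau\le R$, each coordinate takes at most $N$ values on $\mathcal L$. So there are at most $N^\sfs(\sfp N)^k$ such points. By [B5](ii),
\[
P(\Omega_T\setminus\mathcal S)\le\sum_{k\ge0}N^\sfs(\sfp N)^ke^{-(k+1)\Lambda/\kappa}\le\sum_{k\ge0}2^{-k-1}e^{-\Lambda/(2\kappa)}=e^{-\Lambda/(2\kappa)}.
\]

Fix an outcome in $\mathcal S$ and a point $u\in\UU_T$. The smallest lattice box containing $u$ lies in $\UU_T^+$. Let $(\bar v,\bar z)$ be its random vertex from Lemma \ref{lround}. We first round $v$, keeping a value of $\bar z$ fixed. The error term of the lemma is at most $(M/2)\sfs\,\tau^2/(4\sfs)\le\Lambda$. Since $|v|$ and $|u|^\gamma$ are convex, \eqref{lat} gives
\begin{equation}\label{half}
\ell(v,\bar z)+\beta|v|+\mu|(v,\bar z)|^\gamma\le\tfrac14\Phi(\bar z)+(|\bar z|_0+3)\Lambda.
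\end{equation}
If $\bar z\ne0$, then $|\bar z|_0+3\le5|\bar z|_0-1$. If $\bar z=0$, then $\ell(v,\bar z)+g(v)=\ell^\dagger(v,0)$. As $g(v)\le\beta|v|$, in both cases
\begin{equation}\label{dich}
\ell(v,\bar z)+g(v)\le\max\{\ell^\dagger(v,0),-\Lambda\}+\tfrac14\Phi(\bar z)+5\Lambda|\bar z|_0.
\end{equation}

Now we average over $\bar z$. Put $\Psi(z)=\sum_j\min(1,|z_j|/\tau)$. Then $\mathsf E|\bar z|_0=\Psi(z)$, and the error term of Lemma \ref{lround} is at most $\Lambda\Psi(z)/2$. The variable $\bar z_j$ never has the sign opposite to that of $z_j$, so $\mathsf E|\bar z_j|=|z_j|$. Concavity of $\phi$ and [B5](i) therefore give
\begin{equation}\label{cap}
\mathsf E\Phi(\bar z)\le\Phi(z),\qquad\Phi(z)\ge\phi(\tau)\Psi(z)\ge24\Lambda\Psi(z).
\end{equation}
It follows from \eqref{dich} that
\[
\ell(u)+g(v)\le\max\{\ell^\dagger(v,0),-\Lambda\}+\tfrac14\Phi(z)+6\Lambda\Psi(z),
\]
and the last two terms add up to at most $\Phi(z)/2$. By [B2], $\ell^\dagger(u)\le\ell(u)+g(v)-\Phi(z)$. This proves \eqref{red1}. Averaging \eqref{half} in the same way gives $\ell(u)+\beta|v|+\mu|u|^\gamma\le3\Lambda+\Phi(z)/2$, and \eqref{red2} follows.
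\end{proof}

\begin{theorem}\label{tmain}
Assume [B1]--[B5]. There are positive constants $c$ and $C$, depending only on $L,C_L,C_1,\varepsilon,\bar\beta$ and $\mu$, such that for all $r>0$ and $T\in\mathbb T$,
\begin{equation}\label{main}
P\Bigl[\sup_{u\in V_T(r)}\ZZ_T^\dagger(u)\,e^{\Phi_T(z)/4}\ge\exp\bigl\{-c\,(r^{2-\varepsilon}\wedge\Lambda_T)\bigr\}\Bigr]\le\frac C{r^L}.
\end{equation}
If $\mu>0$, or if $\sfp_T=\sfs$ for all $T$, then $r^{2-\varepsilon}\wedge\Lambda_T$ can be replaced by $r^{2-\varepsilon}$. In these cases, for each $\varepsilon'\in(\varepsilon,1)$ there is a constant $C'$ such that for all $r>0$ and $T\in\mathbb T$,
\begin{equation}\label{full}
P\Bigl[\sup_{u\in V_T(r)}\ZZ_T^\dagger(u)\ge\exp(-r^{2-\varepsilon'})\Bigr]\le\frac{C'}{r^L}.
\end{equation}
\end{theorem}
\begin{proof}
We may take $r\ge r_0$, where $r_0\ge1$ depends only on $\varepsilon$ and $\bar\beta$, since smaller $r$ are covered by enlarging $C$. We may also take $r\le R$, since otherwise $V_T(r)$ is empty. Let $\mathcal S$ be as in Proposition \ref{pred}, with $\mathcal S=\Omega_T$ when $\sfp_T\equiv\sfs$. Then $P(\mathcal S^c)\le C_1r^{-L}$.

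As in \citet{KY}, we apply [B1] at the radii $2^{k-1}r$, $k\ge0$. Outside an event of probability at most $Cr^{-L}$, this gives
\begin{equation}\label{sub}
\ell(v,0)\le-(|v|/2)^\gamma\le-|v|^\gamma/4\qquad(v\in\UU_T^\circ,\ |v|\ge r/2).
\end{equation}
Suppose that $\mathcal S$ and \eqref{sub} hold. Let $u\in V_T(r)$ and $F(u)=\ell^\dagger(u)+\Phi(z)/4$. There are three cases.

\emph{Case 1: $|v|\ge r/2$.} For large $r_0$ we have $g(v)\le\bar\beta|v|\le|v|^\gamma/8$. Hence $\ell^\dagger(v,0)\le-r^\gamma/32$, and \eqref{red1} gives $F(u)\le-(r^\gamma/32)\wedge\Lambda$. When $\sfp_T\equiv\sfs$, this is the only case and \eqref{red1} is not needed.

In the other two cases $|v|<r/2$, so that $|z|_1\ge r/2$. By \eqref{cap},
\[
\Phi(z)/4\ge6\Lambda\min\{1,r/(2\tau)\}.
\]

\emph{Case 2: $|v|<r/2$ and $r\ge2\tau$.} By \eqref{red2}, $F(u)\le3\Lambda-6\Lambda=-3\Lambda$.

\emph{Case 3: $|v|<r/2$ and $r<2\tau$.} The closed ball of radius $r/2$ lies in $\UU_T^\circ$, and $\ell(\cdot,0)\le0$ on its boundary by \eqref{sub}. Apply Lemma \ref{lround} to the chord through $v$ parallel to the first axis. This gives $\ell(v,0)\le Mr^2/8$. For large $r_0$ we obtain $\ell^\dagger(v,0)\le Mr^2/8+\bar\beta r/2\le Mr^2/2$. On the other hand, $\Phi(z)/4\ge3M\tau r\ge3Mr^2/2$. By \eqref{red1}, $F(u)\le-Mr^2\le-r^\gamma$.

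Thus $F\le-(r^\gamma/32)\wedge\Lambda$ on $V_T(r)$, which proves \eqref{main} with $c=1/40$.

Let $\mu>0$. If $\mu r^\gamma\ge6\Lambda$, then $F\le-\mu r^\gamma/2$ on $V_T(r)$ by \eqref{red2}. Otherwise $\Lambda>\mu r^\gamma/6$. So the cutoff can be removed with $c=(1/40)\wedge(\mu/7)$. Finally, \eqref{full} follows because $cr^{2-\varepsilon}\ge r^{2-\varepsilon'}$ for large $r$.
\end{proof}

\begin{remark}
To recover Theorem 1 of \citet{KY}, take $\sfp_T=\sfs$ and let $\Omega_T$ have probability one. Then [B1] is \eqref{pldi}. If $\theta_j^*\ne0$, there is a constant $K$ with $p(\theta_j^*)-p(\theta_j^*+x)\le K|x|$ for all $x$. This follows from differentiability for small $x$ and from $p\ge0$ for the other $x$. Coordinates with $\theta_j^*=0$ contribute nonpositive terms to $g_T$. Hence [B2] holds, and \eqref{full} is their conclusion.
\end{remark}

\begin{remark}
Condition [B1] is necessary. Suppose that $|g_T(v)|\le\bar\beta|v|$. Restrict \eqref{full} to $z=0$, and repeat \eqref{sub} and Case 1 with $\ell_T$ and $\ell_T^\dagger$ interchanged. The result is [B1] with a larger $\varepsilon$.
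\end{remark}

The following example shows that neither the bound on the dimension nor the cutoff can be improved.

\begin{example}[Bridge type]\label{egauss}
Let $\sfs=1$, $\vartheta^*=1$, $\Theta_T=\{|\theta|\le2\}$ and $a_T=T^{-1/2}I$, with $T$ large. Let $\ell_T(u)=\zeta'u-|u|^2/2$, where $\zeta$ is standard Gaussian. If $\sfp_T\to\infty$, then $\max_j\zeta_j\to\infty$ in probability, so $\ZZ_T$ violates \eqref{pldi}.

Take $p_T(\theta)=T^{q'/2}\sum_j|\theta_j|^q$ with $0<q<q'\le1$. Put $\beta_T=M_T=1$, $\kappa_T=2$, $R_T=3\sqrt T$, $\Omega_T=\Omega$ and $\phi_T(x)=T^{(q'-q)/2}x^q$. Define $\tau_T$ by $\phi_T(\tau_T)=24\tau_T^2$, so that $\Lambda_T\asymp T^{(q'-q)/(2-q)}$. Conditions [B1]--[B3] are immediate. The left side of [B4] equals $-|u|^2/4$, so [B4] holds with $\mu=1/8$. Therefore \eqref{full} holds for all $L$ and all $\varepsilon'\in(0,1)$ if $\log\sfp_T\le\Lambda_T/5$.

Suppose instead that $\log\sfp_T\ge400\Lambda_T$. With probability tending to one, $\zeta_j\ge25\tau_T$ for some $j>1$. For the unit vector $e_j$ we then have $\ell_T^\dagger(\tau_Te_j)\ge\tau_T^2/2$. Since $\tau_T\to\infty$, even \eqref{main} fails for every $L>0$.

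Finally, let $\sfp_T=2$ and $\ell_T(u)=\zeta_1v-v^2/2$, and change the penalty on $\nu$ to $\phi_T(|z|)=24\Lambda_T\min(1,|z|/\tau_T)$. All conditions hold with $\mu=0$, while $\ell_T^\dagger(0,\sqrt T)=-24\Lambda_T$. So the cutoff in \eqref{main} has the right order.
\end{example}

\section{Probability of variable selection}\label{ssel}
\begin{theorem}\label{tsel}
Assume [B2]--[B5]. On $\mathcal S_T$, we have $\hat\nu_T=0$, and $\hat\vartheta_T$ maximizes $\HH_T^\dagger(\cdot,0)$ over the submodel. In particular,
\[
P(\hat\nu_T\ne0)\le P(\Omega_T^c)+e^{-\Lambda_T/(2\kappa_T)}.
\]
If [B1] also holds and no component of $\vartheta^*$ vanishes, then for a constant $C$ independent of $T$,
\[
P\bigl(\{j;\hat\theta_{T,j}\ne0\}\ne\{1,\dots,\sfs\}\bigr)\le C\|a_T^\circ\|^L.
\]
\end{theorem}
\begin{proof}
Put $m_*=\sup_v\ell_T^\dagger(v,0)\ge0$. On $\mathcal S_T$, \eqref{red1} gives
\[
m_*\le\ell_T^\dagger(\hat u_T)\le m_*-\Phi_T(\hat z_T)/2.
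\]
Thus $\hat z_T=0$ by \eqref{cap}, and the first assertion follows.

Since $\ZZ_T^\dagger(\hat u_T)\ge1$, Theorem \ref{tmain} yields
\begin{equation}\label{tail}
P(|\hat u_T|\ge r)\le Cr^{-L}.
\end{equation}
If a component of $\hat\vartheta_T$ vanishes, then $|\hat u_T|\ge\min_j|\vartheta_j^*|/\|a_T^\circ\|$, and \eqref{tail} applies. Also $R_T\ge c/\|a_T^\circ\|$ for some $c>0$, because $\vartheta^*$ is an interior point of the submodel. Hence $\mathsf e_T\le C\|a_T^\circ\|^L$.
\end{proof}

\section{Limit distribution and moment convergence}\label{smom}
Local asymptotic quadraticity is likewise needed only on the submodel.
\begin{description}
\item[{[B6]}] Uniformly on compact sets,
\[
\ell_T(v,0)=\Delta_T'v-\tfrac12v'\Gamma_Tv+o_p(1),\qquad g_T(v)=-\psi'v+o_p(1).
\]
Here $\psi\in\RR^\sfs$, $(\Delta_T,\Gamma_T)\to^d(\Delta,\Gamma)$, and $\Gamma$ is almost surely positive definite.
\end{description}

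\begin{theorem}\label{tmom}
Assume [B1]--[B5], and let $0<m<L$. Then $\sup_TE|\hat u_T|^m<\infty$ and $E|\hat z_T|^m\to0$. If [B6] also holds, then
\[
E[\mathsf f(\hat v_T)]\to E\bigl[\mathsf f\bigl(\Gamma^{-1}(\Delta-\psi)\bigr)\bigr]
\]
for every continuous function $\mathsf f$ with $\mathsf f(v)=O(|v|^m)$ as $|v|\to\infty$.
\end{theorem}
\begin{proof}
The first bound follows by integrating \eqref{tail}. By Theorem \ref{tsel}, $E|\hat z_T|^m\le R_T^m\mathsf e_T\le C_1R_T^{m-L}\to0$.

The family $\hat v_T$ is tight, and it maximizes $\ell_T^\dagger(\cdot,0)$ with probability tending to one. Under [B6], this field converges in distribution, uniformly on compact sets, to $(\Delta-\psi)'v-v'\Gamma v/2$. The limit has the unique maximizer $\Gamma^{-1}(\Delta-\psi)$. The argmax theorem \citep[Theorem 3.2.2]{VW} gives convergence in distribution of $\hat v_T$, and \eqref{tail} gives uniform integrability of $\mathsf f(\hat v_T)$.
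\end{proof}

\section{Application}\label{sapp}
Consider the volatility regression model
\[
Y_t=Y_0+\int_0^tb_s\,ds+\int_0^t\sigma(X_s,\theta^*)\,dw_s,\qquad t\in[0,1].
\]
The process $Y$ and the Wiener process $w$ have fixed dimensions. The processes $b$ and $X$ are progressively measurable, and the dimensions of $X$ and $\theta$ may grow with $n$. We observe $(X,Y)$ at $t_i=i/n$, and $n$ plays the role of $T$. Put $S_t(\theta)=(\sigma\sigma')(X_t,\theta)$, $y_i=\sqrt n(Y_{t_i}-Y_{t_{i-1}})$, $a_n=n^{-1/2}I$ and
\[
\HH_n(\theta)=-\frac12\sum_{i=1}^n\bigl\{\log\det S_{t_{i-1}}(\theta)+y_i'S_{t_{i-1}}(\theta)^{-1}y_i\bigr\}.
\]

\subsection{Reduction to a Bhattacharyya distance}
Suppose that $\Theta_n\subset[-A,A]^\sfp$ and $\tau_n\le\sqrt n$. The next condition asks only for polynomial moments.
\begin{description}
\item[{[V1]}] $S_t$ is of class $C^2$ on $[-A-1,A+1]^\sfp$. On this cube, the operator norms of $S_t$, $S_t^{-1}$, $\partial_{\theta_j}S_t$ and $\partial_{\theta_j}^2S_t$ are bounded, for all $j$, by an adapted process $F_t\ge1$. The variables $F_t$, $b_t$ and $|t-s|^{-1/2}\{\sigma(X_t,\theta^*)-\sigma(X_s,\theta^*)\}$ are bounded in every $L^m$, uniformly in $n,s,t$.
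\end{description}
Let $\lambda_{ik}$ be the eigenvalues of $S_{t_{i-1}}(\theta^*)S_{t_{i-1}}(\theta)^{-1}$, and define
\[
B_i(\theta)=\frac12\sum_k\log\frac{1+\lambda_{ik}}{2\sqrt{\lambda_{ik}}}\ge0,\qquad K_n(\theta)=\sum_{i=1}^nB_i(\theta).
\]

\begin{proposition}\label{pvol}
Assume [V1], and let $\Lambda_n\ge n^\eta$ for some $\eta>0$. Let $M_n$ be any positive power of $n$ or, if $F$ is bounded by a constant, a sufficiently large constant. Then [B3] holds on events $\Omega_n'$ such that $1-P(\Omega_n')=O(n^{-L})$ for every $L$. Moreover, for any event $\Omega_n\subset\Omega_n'$, any $\kappa\ge4$ and any $u\in\UU_n^+$, with $\theta=\theta^*+a_nu$,
\begin{equation}\label{hell}
\kappa\log E\bigl[1_{\Omega_n}\ZZ_n(u)^{1/\kappa}\bigr]\le\frac{\Lambda_n}2+\frac\kappa2\log E\bigl[1_{\Omega_n}e^{-2K_n(\theta)/\kappa}\bigr].
\end{equation}
\end{proposition}
\begin{proof}
Put $\bar y_i=\sqrt n\,\sigma(X_{t_{i-1}},\theta^*)(w_{t_i}-w_{t_{i-1}})$ and $\mathcal R_i=y_iy_i'-\bar y_i\bar y_i'$. By the Burkholder--Davis--Gundy and H\"older inequalities, $y_i-\bar y_i$ and $\mathcal R_i$ are $O(n^{-1/2})$ in every $L^m$, uniformly in $i$. Hence $W_n=\sum_iF_{t_{i-1}}^6|\mathcal R_i|^2$ is bounded in every $L^m$.

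Differentiating twice, we get, for all $j$ and $u$,
\[
|\partial_{u_j}^2\ell_n(u)|\le\mathcal M_n:=\frac Cn\sum_iF_{t_{i-1}}^5(1+|y_i|^2).
\]
The variable $\mathcal M_n$ is also bounded in every $L^m$. If $F$ is bounded, then
\[
\mathcal M_n\le C\Bigl(1+\sum_i|w_{t_i}-w_{t_{i-1}}|^2+\frac1n\sum_i|y_i-\bar y_i|^2\Bigr),
\]
which exceeds a large constant with probability $O(n^{-L})$ for every $L$. We take $\Omega_n'=\{\mathcal M_n\le M_n,\ W_n\le n^\eta/2\}$.

Let $\bar\ell_n(u)$ be obtained from $\ell_n(u)$ by replacing $y_i$ with $\bar y_i$. Given the past, its $i$th summand has the law of $\frac12\sum_k\{\log\lambda_{ik}-(\lambda_{ik}-1)\zeta_k^2\}$, where the $\zeta_k$ are independent standard Gaussian variables. The exponential of half this summand has conditional mean $e^{-B_i}$. Therefore $\mathcal E=\exp(\bar\ell_n/2+K_n)$ has mean one.

We have $\log\frac{1+\lambda}{2\sqrt\lambda}\ge\frac12\bigl(\frac{1-\lambda}{1+\lambda}\bigr)^2$ and $\lambda_{ik}\le F^2$. With $S$ and $F$ evaluated at $t_{i-1}$, this gives
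\begin{equation}\label{bh}
B_i(\theta)\ge\frac1{16F^4}\sum_k(1-\lambda_{ik})^2\ge\frac{|S(\theta)^{-1}-S(\theta^*)^{-1}|^2}{16F^6}.
\end{equation}
It follows that
\[
\ell_n-\bar\ell_n\le\sum_i2F_{t_{i-1}}^3\sqrt{B_i}\,|\mathcal R_i|\le K_n+W_n,
\]
that is, $\ell_n\le2\log\mathcal E-K_n+W_n$. Now \eqref{hell} follows from the Cauchy--Schwarz inequality and $E[\mathcal E^{4/\kappa}]\le1$.
\end{proof}

\begin{remark}
By \eqref{hell}, [B4] holds with $\kappa_n=4$ and $\mu=0$ provided that, on $\Omega_n$, $K_n(\theta)\ge\beta_n^2|v|^2/\Lambda_n$ at the lattice points with $\Phi_n(z)<4\beta_n|v|$. Indeed, $\beta_n^2|v|^2/\Lambda_n\ge\beta_n|v|-\Lambda_n/4$. This replaces the nondegeneracy of the key index over the whole parameter space.
\end{remark}

\subsection{Diffusion covariates}
We now let $Y$ and $w$ be scalar, and take
\[
\sigma(x,\theta)=f(\theta'x),\qquad\Theta_n=\{\theta\in\RR^{\sfp_n};|\theta|_1\le A\},\qquad|\vartheta^*|_1<A,
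\]
with no vanishing component in $\vartheta^*$. The function $f$ is smooth, it is bounded together with its derivatives, and $\inf f>0$ and $f'>0$. The covariates will be bounded by $1$. Hence $f=\exp$ is included, after a modification outside $[-A,A]$.
\begin{description}
\item[{[V2]}] $X^1,X^2,\dots$ are It\^o processes with $|X^j|\le1$, drifts bounded by $1$, $d\qv{X^j}_t\le dt$, and $\qv{X^j,X^k}=0$ for $j\ne k$. The first $\sfs$ of them are driven by $w$ and finitely many Wiener processes independent of $w$. For $j\le\sfs$ and every $L$, $P(\qv{X^j}_1<\rho)=O(\rho^L)$ as $\rho\to0$. The drift $b$ does not depend on $n$, and $b_t$ is bounded in every $L^m$ uniformly in $t$.
\end{description}
Then [V1] holds with a constant $F$. Let $M\ge1$ be the constant value of $M_n$ given by Proposition \ref{pvol}.
\begin{description}
\item[{[V3]}] $p_n(\theta)=\sum_j\pi_n(|\theta_j|)$, where $\pi_n$ is deterministic, concave and nondecreasing, with $\pi_n(0)=0$. There are $\eta>0$ and numbers $\Lambda_n$ such that, for large $n$,
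\[
\pi_n(1)\le n^{1/2-\eta},\qquad\Lambda_n\ge n^\eta,\qquad\pi_n\bigl(\sqrt{\Lambda_n/(Mn)}\bigr)\ge24\Lambda_n.
\]
\end{description}
The Bridge $\pi_n(x)=n^{q'/2}x^q$ with $0<q<q'<1$ satisfies [V3] with $\Lambda_n\asymp n^{(q'-q)/(2-q)}$. So does $n$ times the SCAD or the MCP at level $n^{-a}$, $1/4<a<1/2$, with $\Lambda_n\asymp n^{1-2a}$.

To bound the right side of \eqref{hell} we use a discrete small ball estimate, in the spirit of the lemma of \citet{N}.

\begin{lemma}\label{lball}
Let $\zeta$ be an It\^o process with drift bounded by $D\ge1$ and $d\qv\zeta_t\le dt$. If $0<\rho\le1$ and $0<x\le n\sqrt\rho$, then
\[
E\Bigl[1_{\{\qv\zeta_1\ge\rho\}}\exp\Bigl(-\frac{x^2}n\sum_{i=0}^{n-1}\zeta_{t_i}^2\Bigr)\Bigr]\le\exp\Bigl(D^2-\frac{\rho^{3/2}x}{20}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $k=\lceil n\sqrt{2\rho}/x\rceil$, $d=k/n$ and $\lambda=\rho/(4d)$. Then $\sqrt{2\rho}\le xd\le\frac52\sqrt\rho$. So it suffices to prove the bound $\exp\{D^2-\rho^2/(8d)\}$, which is trivial if $d>1$. Let $d\le1$.

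For $0\le o<k$, consider the points $t_o,t_{o+k},\dots$ that do not exceed $t_{n-1}$. They determine at most $1/d$ intervals of length $d$, which cover $[0,1]$ up to a set of length at most $2d$. Let $Q_o$ be the sum of the squared increments of $\zeta$ over these intervals. Since $\sum_oQ_o\le4\sum_{i<n}\zeta_{t_i}^2$ and $x^2d/4\ge2\lambda$,
\[
\frac{x^2}n\sum_{i=0}^{n-1}\zeta_{t_i}^2\ge\frac1k\sum_o2\lambda Q_o.
\]
By Jensen's inequality it is enough to bound $E[1_{\{\qv\zeta_1\ge\rho\}}e^{-2\lambda Q_o}]$ for each $o$.

Let $\mathfrak m$ be the martingale part of $\zeta$. Let $\Sigma$ be the sum of $\Delta\qv{\mathfrak m}-(\Delta\mathfrak m)^2$ over the intervals, where $\Delta$ denotes the increment. On $\{\qv\zeta_1\ge\rho\}$,
\[
2Q_o\ge\sum(\Delta\mathfrak m)^2-2D^2d\ge\rho-4D^2d-\Sigma.
\]
Each summand of $\Sigma$ is at most $d$. By It\^o's formula, it is a martingale difference with conditional variance at most $2d^2$. Since $\lambda d\le1$, the inequality $e^y\le1+y+y^2$ $(y\le1)$ gives $Ee^{\lambda\Sigma}\le e^{2\lambda^2d}$. The expectation in question is thus at most
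\[
\exp(-\lambda\rho+4\lambda D^2d+2\lambda^2d)=\exp\{\rho D^2-\rho^2/(8d)\}.\qedhere
\]
\end{proof}

For the submodel we use a result of \citet{UY}, in the form stated in Section 8 of \citet{KY}. Consider a model of fixed dimension whose parameter set is bounded and has a Lipschitz boundary. Suppose that $\sigma$ is smooth with derivatives of polynomial growth, that $\inf\det S>0$, and that $X$ is an It\^o process. Suppose that $b$, $X_0$ and the coefficients of $X$ are bounded in every $L^m$. Suppose finally that $P(\chi_0\le1/r)=O(r^{-L})$ for every $L$, where, for scalar $Y$,
\[
\chi_0=\inf_{\vartheta\ne\vartheta^*}\frac1{2|\vartheta-\vartheta^*|^2}\int_0^1\Bigl\{\log\frac{S_t(\vartheta)}{S_t(\vartheta^*)}+\frac{S_t(\vartheta^*)}{S_t(\vartheta)}-1\Bigr\}dt.
\]
Then, for every $L$, [B1] holds with some $\varepsilon\in(0,1)$. Moreover the expansion of $\ell_n$ in [B6] holds with $\Delta=\Gamma^{1/2}\mathcal N$, where $\mathcal N$ is standard Gaussian and independent of the information matrix $\Gamma$. In our model, with $X^\circ=(X^1,\dots,X^\sfs)'$,
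\[
\Gamma=2\int_0^1\bigl\{(f'/f)(\vartheta^{*\prime}X_t^\circ)\bigr\}^2X_t^\circ X_t^{\circ\prime}\,dt.
\]

\begin{theorem}\label{tvol}
Assume [V2] and [V3].
\begin{description}
\item[(a)] Suppose that $\log\sfp_n\le\Lambda_n/10$ for large $n$. Then, for every $L$, \eqref{main} holds for some $\varepsilon\in(0,1)$, and the selected model is incorrect with probability $O(n^{-L})$. All moments of $\sqrt n\,|\hat\nu_n|$ tend to zero. For every continuous $\mathsf f$ of polynomial growth,
\[
E\bigl[\mathsf f\bigl(\sqrt n(\hat\vartheta_n-\vartheta^*)\bigr)\bigr]\to E\bigl[\mathsf f(\Gamma^{-1/2}\mathcal N)\bigr].
\]
\item[(b)] Suppose that numbers $\rho_n\in(0,1]$ satisfy $P(\min_{j\le\sfp_n}\qv{X^j}_1<\rho_n)=O(n^{-L})$ for every $L$. Suppose also that $n^{\gamma_0}\rho_n^{-3}\log(n\sfp_n)=o(\Lambda_n)$ for some $\gamma_0>0$. Then, for every $L$, \eqref{full} holds for some $\varepsilon'\in(0,1)$.
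\end{description}
\end{theorem}
\begin{proof}
Take $R_n=1\vee2A\sqrt n$. Since $V_n(r)$ is empty for $r>R_n$, we may assume that $n$ is large. The positive constants $c$ and $C$ below do not depend on $n$ or $u$.

\emph{The submodel.} Here $\chi_0\ge c\lambda_*$, where $\lambda_*$ is the least eigenvalue of $\int_0^1X_t^\circ X_t^{\circ\prime}dt$. For a unit vector $e\in\RR^\sfs$ and $r\ge1$, apply Lemma \ref{lball} with $\zeta=e'X^\circ$, $D^2=\sfs$, $x=\sqrt r$ and $\rho=r^{-1/6}$, and let $n\to\infty$. By Markov's inequality,
\[
P\Bigl[\min_{j\le\sfs}\qv{X^j}_1\ge r^{-1/6},\ \int_0^1(e'X_t^\circ)^2dt\le4/r\Bigr]\le\exp(4+\sfs-r^{1/4}/20).
\]
The $L^2[0,1]$-norm of $e'X^\circ$ is $\sqrt\sfs$-Lipschitz in $e$. A union bound over a net of the unit sphere with mesh $(\sfs r)^{-1/2}$, together with [V2], gives $P(\lambda_*\le1/r)=O(r^{-L})$ for every $L$. So the cited result applies.

\emph{The penalty.} Put $\xi_n=\pi_n(1)$, $\phi_n(x)=\pi_n(x/\sqrt n)$ and $\tau_n=\sqrt{\Lambda_n/M}$. For $x\ge0$ and $y>0$, concavity gives
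\[
|\pi_n(x)-\pi_n(y)|\le\frac{\pi_n(y)}y|x-y|,\qquad\xi_n(1\wedge x)\le\pi_n(x)\le\xi_n(1\vee x).
\]
Thus $|g_n(v)|\le\beta_n|v|$ with $\beta_n=C\xi_n/\sqrt n\le Cn^{-\eta}$. This proves [B2], and [B6] with $\psi=0$. By [V3], $24\Lambda_n\le\xi_n(1\vee\tau_n/\sqrt n)$, which forces $\tau_n^2\le\Lambda_n\le\sqrt n$. Hence [B5](i) holds, and $\eta\le1/2$. Condition [B3] holds on $\Omega_n'$.

\emph{A pointwise estimate.} Let $u\in\mathcal L_n\setminus\{0\}$ and $\delta=\theta-\theta^*=u/\sqrt n$. The process $\zeta=\delta'X/|\delta|$ has drift bounded by $D=|\delta|_1/|\delta|$, and $d\qv\zeta_t\le dt$. Suppose that $|\theta|_1\le C$. The derivative of $f^{-2}$ is bounded away from zero on compact sets, so \eqref{bh} gives $K_n(\theta)\ge c|u|^2n^{-1}\sum_{i<n}\zeta_{t_i}^2$. Suppose also that $\qv\zeta_1\ge\rho$ on $\Omega_n\subset\Omega_n'$, where $n^{-1/2}\le\rho\le1$. Then \eqref{hell} and Lemma \ref{lball}, with $x=c|u|/\sqrt\kappa\le C\sqrt n$, give
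\begin{equation}\label{point}
\kappa\log E\bigl[1_{\Omega_n}\ZZ_n(u)^{1/\kappa}\bigr]\le\frac{\Lambda_n}2+\frac{\kappa D^2}2-c\sqrt{\kappa\rho^3}\,|u|.
\end{equation}
Without these two assumptions the left side is still at most $\Lambda_n/2$, by \eqref{hell}.

\emph{Proof of (a).} Take $\kappa_n=4$, $\mu=0$ and $\Omega_n=\Omega_n'\cap\{\min_{j\le\sfs}\qv{X^j}_1\ge n^{-\eta/3}\}$. Then [B5] holds for every $L$. In [B4] we need only consider points with $\Phi_n(z)<4\beta_n|v|$.

On $\mathcal L_n$ we have $|\theta|_\infty\le A+1$, so $\Phi_n(z)\ge\xi_n|\nu|_1/(A+1)$. The points in question therefore satisfy $|\nu|_1\le C|\vartheta-\vartheta^*|$. Consequently $|\theta|_1\le C$, $D\le C$, and $\qv\zeta_1\ge cn^{-\eta/3}\ge n^{-\eta/2}$ on $\Omega_n$. By \eqref{point}, the left side of [B4] is at most
\[
\Lambda_n/2+C-cn^{-3\eta/4}|u|\le\Lambda_n-\beta_n|v|.
\]
Theorems \ref{tmain}--\ref{tmom} now give (a).

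\emph{Proof of (b).} Increasing $\varepsilon$ in [B1] if necessary, we may assume that $\gamma\le1+\gamma_0$. Take $\kappa_n=4n^{\gamma_0}\rho_n^{-3}$ and $\Omega_n=\Omega_n'\cap\{\min_{j\le\sfp_n}\qv{X^j}_1\ge\rho_n\}$. Then [B5] holds for every $L$, and $\rho_n\ge n^{-1/2}$ because $\rho_n^{-3}\le\Lambda_n\le\sqrt n$.

Let $u\in\mathcal L_n$ and $k=|z|_0$. Then $\Phi_n(z)/4\ge6\Lambda_nk$. Comparing $u$ with a point of $\UU_n$ on the support of $u$, we get
\[
|u|_1\le2A\sqrt n+(\sfs+k)\tau_n,\qquad|u|\le2A\sqrt n+\tau_n\sqrt{\sfs+k}.
\]

If $k\tau_n>\sqrt n$, then $n^{\gamma/2}\le\sqrt{n\Lambda_n}\le k\Lambda_n$. Hence $|u|^\gamma\le Ck\Lambda_n$ and $\beta_n|v|\le k\Lambda_n$. For a small constant $\mu>0$, the right side of [B4] is then at least $\Lambda_n$, so [B4] holds.

If $k\tau_n\le\sqrt n$, then $|\theta|_1\le C$, $|u|\le C\sqrt n$ and $D^2\le\sfs+k$. By \eqref{point}, the left side of [B4] is at most
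\[
\Lambda_n/2+\kappa_n(\sfs+k)/2-cn^{\gamma_0/2}|u|\le\Lambda_n+\Phi_n(z)/4-\beta_n|v|-\mu|u|^\gamma,
\]
again for a small constant $\mu>0$. The point $u=0$ is trivial. Theorem \ref{tmain} gives \eqref{full}.
\end{proof}

\begin{example}
The model simulated by \citet{KY}, with ten covariates, has $f=\exp$ and $X^k=\sin\tilde X^k$, where
\[
d\tilde X_t^k=\frac{\sin(2k\pi t)}{1+(\tilde X_t^k)^2}\,dw_t^k,\qquad\tilde X_0^k=0,
\]
and the $w^k$ are independent Wiener processes. We let the number of covariates grow.

For $\rho\le1/28$, choose $t_\rho$ with $\int_0^{t_\rho}\sin^2(2k\pi t)dt=14\rho$. By the exponential martingale inequality, $|\tilde X^k|\le1$ on $[0,t_\rho]$ except with probability $2e^{-1/(28\rho)}$. On this event $\qv{X^k}_1\ge14\rho\cos^2(1)/4\ge\rho$. So the conditions on the covariates in [V2] hold, and in (b) we may take $\rho_n^{-1}=28(\log\sfp_n+\log^2n)$.

Their penalty is the Bridge with $q=0.3$ and $q'=2/3$, for which $\Lambda_n\asymp n^{11/51}$. Thus (a) holds for $\log\sfp_n=o(n^{11/51})$. The inequality \eqref{full}, with no cutoff, holds for $\log\sfp_n=O(n^a)$ with $a<11/204$. In particular it holds when $\sfp_n$ is any power of $n$.
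\end{example}

\begin{remark}
Part (a) assumes no nondegeneracy of the covariates outside the submodel. If the $X^j$ are independent and identically distributed and $\sfp_n\to\infty$, then $\min_{\sfs<j\le\sfp_n}\sup_t|X_t^j-X_t^1|\to0$ almost surely. The key index of the full model, used by \citet{KY}, and the compatibility factor used by \citet{FN} then both tend to zero. Theorem \ref{tvol} still applies, because [B4] takes an expectation over the covariates at each fixed parameter.
\end{remark}

\end{document}
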